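# Equitable loads: the trade-off between capacity and the number of facilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the location of $p$ facilities on a network so as to minimize the largest load when all demand goes to a closest facility. Suppose an algorithm may exceed the optimal load by a factor $\alpha$ and may open $\beta p$ facilities, where $\alpha$ and $\beta$ are computable functions of $p$. Unless FPT = W[1], no algorithm with running time $f(p)n^{O(1)}$ achieves $\alpha\beta=o(p)$ on general networks. This holds even when there are no ties and $p$ facilities can share the demand exactly equally. A polynomial algorithm achieves $\alpha\beta=O(p)$ for all $3\le\alpha\le p$. Under the same assumption, a constant-factor guarantee on the load therefore takes on the order of $p^2$ facilities. With exactly $p$ facilities, the best polynomial-time ratio is asymptotically $p/e$ unless P = NP.

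**Keywords** Equitable loads · Facility location · Network · Hardness of approximation

## 1 Introduction

Demand arises at the nodes of a network and travels to a closest facility. A planner chooses the locations of $p$ identical facilities, and their common capacity must suffice for the busiest one. Berman et al. (2009) introduced the problem of minimizing this capacity on a network, in two versions. In $P_1$ a node that is tied between facilities is assigned to one of them. In $P_2$ its demand may be split among them.

For general networks they gave enumeration procedures with a factor $n^p$ in the running time, and heuristics without a guarantee. They proved that $P_1$ is NP-hard on a star and left open the complexity of $P_2$ for variable $p$. We ask how much any efficient method can guarantee, even if it may build additional facilities.

The problem is related to the balancing of Voronoi diagrams. Honiden et al. (2009) showed that in a graph of maximum degree $\Delta$, some $O(k\log n)$ centers give cells of size $O(n\Delta/k)$. Conroy et al. (2026) gave Euclidean point sets that need a number of centers exponential in the dimension before every cell holds at most a quarter of the points. These bounds compare with the average load rather than with the optimum. Ducoffe (2022) proved a conditional lower bound on the polynomial time needed to add one facility. David and Talmon (2017) proved that it is NP-hard to decide whether some placement is unbalanced. We know of no earlier result that determines the approximability of $P_1$ or $P_2$.

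The problem is also related to committee selection, since each customer ranks the sites by distance. Our algorithms use the approximately stable committees of Jiang et al. (2020). Our main lower bound uses a gap theorem for constraint satisfaction (Lemma 3), whose closest predecessor is the "Baby PIH" of Guruswami et al. (2024). They rule out lists of values of any constant size, with a number of variables that grows with that size. We impose a stronger consistency condition on the lists, but the number of variables is independent of their size. This independence makes the trade-off tight.

Section 2 defines the problems and states the results. Section 3 proves the lower bound on $\alpha\beta$, and Section 4 gives the matching algorithm. Section 5 treats the case of exactly $p$ facilities.

## 2 Problem definition

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, positive rational edge lengths and shortest-path distance $d$. Node $i$ has a rational weight $w_i\ge0$. Write $w(X)=\sum_{i\in X}w_i$ and $W=w(V)>0$. Every node is a possible location.

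For a nonempty $S\subseteq V$, let $L_1(S)$ be the smallest maximum load over all assignments of the nodes to closest members of $S$. Define $L_2(S)$ in the same way, allowing demand to be split among closest members. The optimal value of $P_r$, for $r=1,2$, is $\mathrm{OPT}_r=\min_{|S|=p}L_r(S)$. If no node of positive weight has a tie, the two problems coincide and we omit the subscript.

The value $L_2(S)$ is computable by network flows (Berman et al. 2009). The rounding of Lenstra et al. (1990) turns a split distribution into an assignment in polynomial time, adding at most $\max_i w_i$ to each load. Hence

$$W/p\le \mathrm{OPT}_2\le \mathrm{OPT}_1,\qquad L_1(S)\le L_2(S)+\mathrm{OPT}_1. \tag{1}$$

In particular, every placement has ratio at most $p$.

The optimum can be far from $W/p$. Consider a star with a center of weight 0 and $m\ge p$ leaves of weight 1 at distinct distances. The facility nearest to the center attracts all unselected leaves, so $\mathrm{OPT}=m-p+1$.

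### 2.1 Complexity results

An *$(\alpha,\beta)$-approximation* for $P_r$ returns a nonempty set $S$ with $|S|\le\beta p$ and $L_r(S)\le\alpha\,\mathrm{OPT}_r$. The assumption FPT ≠ W[1] is equivalent to the statement that, for no computable $f$, can a $k$-clique be detected in time $f(k)n^{O(1)}$ (Downey and Fellows 1995).

**Theorem 1** *Let $\alpha(p),\beta(p)\ge1$ be computable rational-valued functions with $\alpha(p)\beta(p)/p\to0$. Unless FPT = W[1], neither $P_1$ nor $P_2$ has an $(\alpha,\beta)$-approximation with running time $f(p)n^{O(1)}$ for a computable $f$. This holds even for instances with weights in $\{0,1\}$, no ties at nodes of positive weight, and $\mathrm{OPT}=W/p$.*

**Theorem 2** *Given an integer $q\ge1$, one can find, in time polynomial in $q$ and the input size, a set $S$ with $|S|\le4q(p+50)$ such that*
$$L_2(S)\le \mathrm{OPT}_2+W/q,\qquad L_1(S)\le2\,\mathrm{OPT}_1+W/q.$$

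For $3\le\alpha\le p$, the choice $q=\lceil p/(\alpha-2)\rceil$ gives an $(\alpha,O(p/\alpha))$-approximation for both problems, which matches Theorem 1. For $P_2$ and fixed $0<\varepsilon\le1$, the choice $q=\lceil p/\varepsilon\rceil$ gives ratio $1+\varepsilon$ with $O(p^2/\varepsilon)$ facilities.

**Theorem 3** *With exactly $p$ facilities, both problems can be approximated in polynomial time within the ratio $p/e+O(1)$. Unless P = NP, for no $\varepsilon>0$ does a polynomial algorithm for either problem have ratio $(1/e-\varepsilon)p$ for all large $p$.*

In particular, $P_2$ is NP-hard for variable $p$. The hard instances have no ties at nodes of positive weight. Both lower bounds therefore also apply to the even-splitting rule used in the heuristics of Berman et al.

## 3 A lower bound for problems $P_1$ and $P_2$ with additional facilities

We reduce from the clique problem. Every opened site will carry a partial description of a clique. If few sites are opened, low loads will force these descriptions to be few and mutually supporting. Such a collection can exist only if the graph has a clique.

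### 3.1 From rankings to a network

Suppose that each of $m$ *customers* strictly ranks a nonempty set $C$ of *sites*. For a nonempty $S\subseteq C$, let $\ell(S)$ be the largest number of customers who have the same favorite in $S$. Put $\ell(\emptyset)=m$.

**Lemma 1** *One can construct in polynomial time a network containing $C$, with weights in $\{0,1\}$, $W=m$, and no ties at nodes of positive weight, such that*

1. *$L(S)=\ell(S)$ for every nonempty $S\subseteq C$;*
2. *$L(S)\ge\ell(S\cap C)-|S|$ for every nonempty $S\subseteq V$.*

*Proof* The nodes are the customers $1,\dots,m$, of weight 1, together with the sites and a hub, of weight 0. Join customer $i$ to its $r$-th choice by an edge of length $2+r/(|C|+1)$. Join it to the hub by an edge of length $3/2+i/(4m)$.

The graph is bipartite, and every path with three or more edges is longer than $4.5$. Two customers $i,i'$ are at distance $3+(i+i')/(4m)$, through the hub. So a customer's nodes, in strictly increasing order of distance, are: itself, the hub, the sites in its own order, and the other customers by index. This proves part 1.

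If $S$ contains the hub, or contains only customers, then a single facility attracts all customers outside $S$. Otherwise every customer outside $S$ goes to its favorite in $S\cap C$. Part 2 follows. □

### 3.2 Separating polynomials

Fix $k\ge2$ and put $D=2k^2+1$. Let $\overline{\mathbb F}$ be the algebraic closure of $\mathbb F_2$. The next lemma gives a small-set expander, obtained from generic polynomials in the spirit of the algebraic constructions of Bukh et al. (2021). The number $D$ does not depend on $K$.

**Lemma 2** *Given $k$ and $K$, one can compute a finite field $\mathbb F_0\subset\overline{\mathbb F}$ and polynomials $h_1,\dots,h_D\in\mathbb F_0[X_1,\dots,X_k]$ with the following property. Every nonempty set $\Lambda\subset\overline{\mathbb F}^{\,k}$ of at most $K$ points contains a point $a$ such that $h_s(a)\notin h_s(\Lambda\setminus\{a\})$ for all but at most $2k$ indices $s$.*

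*Proof* We first find polynomials such that

$$\sum_{s=1}^D\bigl(|\Lambda|-|h_s(\Lambda)|\bigr)\le k|\Lambda|\qquad\text{whenever }|\Lambda|\le K. \tag{2}$$

Let $\mathcal H$ be the space of $D$-tuples of polynomials over $\overline{\mathbb F}$ of degree less than $K$. Such a polynomial can take arbitrary values at any $K$ distinct points.

Fix $t\le K$ and partitions $\Pi_1,\dots,\Pi_D$ of $\{1,\dots,t\}$ with $r=\sum_s(t-|\Pi_s|)>kt$. Consider the tuples $(a_1,\dots,a_t,h)$ in which the points $a_j$ are distinct and each $h_s$ is constant on the points of each block of $\Pi_s$. For fixed points, these are $r$ independent linear conditions on $h$. The set of such tuples therefore has dimension at most $kt+\dim\mathcal H-r<\dim\mathcal H$, and its projection lies in a proper subvariety of $\mathcal H$.

There are finitely many choices of $t$ and the partitions. Some $h\in\mathcal H$ avoids all the corresponding subvarieties, and it satisfies (2). Its coefficients lie in a finite field.

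For a given $h$, property (2) says that finitely many systems of polynomial equations and inequations have no solution over $\overline{\mathbb F}$. This is decidable. We can thus find $h$ by trying all tuples over $\mathbb F_2,\mathbb F_4,\mathbb F_8,\dots$ in turn.

A fiber of $h_s$ with $j\ge2$ points of $\Lambda$ contributes $j-1\ge j/2$ to (2). Hence at most $2k|\Lambda|$ pairs $(a,s)$ satisfy $h_s(a)\in h_s(\Lambda\setminus\{a\})$. Averaging over $a$ completes the proof. □

### 3.3 Closed families

Let $H$ be a simple graph with $n_H$ vertices. Take the polynomials of Lemma 2, and let $\mathbb F$ be the smallest extension of $\mathbb F_0$ with $|\mathbb F|^k\ge n_H$. Then $|\mathbb F|^k\le|\mathbb F_0|^kn_H$. Identify the vertices of $H$ with distinct points of $\mathbb F^k$.

Introduce variables $x_1,\dots,x_k$ with values in $V(H)$, and $y_1,\dots,y_D$ with values in $\mathbb F^k$. The constraints are:

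- $x_i$ and $x_j$ are adjacent in $H$, for all $i\ne j$;
- the $i$-th coordinate of $y_s$ equals $h_s(x_i)$, for all $i$ and $s$.

A *triple* is a set of three variables. There are $R=\binom{k+D}{3}$ triples, a number that depends only on $k$. A *label on* a triple is an assignment to its variables that satisfies all constraints among them. Two labels *agree* if they coincide on their common variables.

A nonempty family $\mathcal F$ of labels is *closed* if, for every $\sigma\in\mathcal F$ and every triple $J$, some label of $\mathcal F$ on $J$ agrees with $\sigma$. Closed families correspond to winning strategies in the existential 3-pebble game (Kolaitis and Vardi 2000).

**Lemma 3** *If $H$ has a $k$-clique, there are pairwise agreeing labels, one on each triple. If there is a closed family with at most $K$ labels, then $H$ has a $k$-clique.*

*Proof* A clique determines an assignment that satisfies all constraints, and its restrictions to the triples agree.

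Now let $\mathcal F$ be closed with $|\mathcal F|\le K$. A partial assignment *occurs* if it is a restriction of a label in $\mathcal F$. By closedness, an occurring assignment extends to an occurring assignment on any triple that contains its variables.

A *token* is a pair $c=(s,u)$ such that $y_s=u$ occurs. Let $\Lambda_i(c)$ be the set of vertices $a$ such that $(y_s=u,\ x_i=a)$ occurs. This set is nonempty, and each of its members satisfies $h_s(a)=u_i$.

For $t=0,\dots,k$ we construct vertices $a_1,\dots,a_t$ and a set $\Gamma_t\subseteq\{1,\dots,D\}$ with $|\Gamma_t|\ge D-2kt$. Writing
$$\Theta_t=\{\text{tokens }(s,u): s\in\Gamma_t,\ u_i=h_s(a_i)\text{ for all }i\le t\},$$
we maintain two properties:

(a) $\Lambda_i(c)=\{a_i\}$ for all $c\in\Theta_t$ and $i\le t$;

(b) $\Theta_t\neq\emptyset$.

Start with $\Gamma_0=\{1,\dots,D\}$. For $t<k$, the set $\Lambda=\bigcup_{c\in\Theta_t}\Lambda_{t+1}(c)$ is nonempty and has at most $K$ members. Choose $a_{t+1}\in\Lambda$ by Lemma 2, and obtain $\Gamma_{t+1}$ by removing its exceptional indices from $\Gamma_t$. Since $D>2k^2$, the set $\Gamma_{t+1}$ is nonempty.

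We have $\Theta_{t+1}\subseteq\Theta_t$, so (a) persists for $i\le t$. If $c=(s,u)\in\Theta_{t+1}$ and $a\in\Lambda_{t+1}(c)$, then $a\in\Lambda$ and $h_s(a)=u_{t+1}=h_s(a_{t+1})$. Hence $a=a_{t+1}$, which proves (a).

For (b), take $c=(s,u)\in\Theta_t$ with $a_{t+1}\in\Lambda_{t+1}(c)$, and take $s'\in\Gamma_{t+1}$. If $s'=s$, then $c\in\Theta_{t+1}$. Otherwise extend $(y_s=u,\ x_{t+1}=a_{t+1})$ by a value $y_{s'}=u'$. Then $u'_{t+1}=h_{s'}(a_{t+1})$. For each $i\le t$, extend $(y_s=u,\ y_{s'}=u')$ to $x_i$. The value obtained lies in $\Lambda_i(c)=\{a_i\}$, so $u'_i=h_{s'}(a_i)$. Thus $(s',u')\in\Theta_{t+1}$.

Finally, take $(s,u)\in\Theta_k$. For $i\ne j$, extend $y_s=u$ to the triple $\{y_s,x_i,x_j\}$. By (a), the resulting label has $x_i=a_i$ and $x_j=a_j$. These vertices are therefore adjacent, and $a_1,\dots,a_k$ is a clique. □

### 3.4 The location instance

Let $\alpha$ and $\beta$ be as in Theorem 1. Choose the least positive integer $P$ for which $p=RP$ satisfies

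$$\alpha(p)\beta(p)\le \frac{p}{256R^3}. \tag{3}$$

Let $b=\lceil\beta(p)\rceil$, and let $Q$ be the power of two with $16bR\le Q<32bR$. Put $M=Q/4$ and $K=RM$. All these numbers are computable from $k$. Form the labels of Sect. 3.3 with this $K$.

Identify the restrictions of labels, including the labels themselves and the empty assignment, with distinct vectors of $\mathbb F_Q^{\,\nu}$. Here $\nu\ge1$ is as small as possible. Put $Z=Q^\nu$ and $\Omega=\mathbb F_Q^{\,\nu}\times\mathbb F_Q$. For a restriction $\pi$, define $\Omega_\pi=\{(u,z)\in\Omega:\langle u,\pi\rangle=z\}$. Then

$$|\Omega|=QZ,\qquad|\Omega_\pi|=Z,\qquad|\Omega_\pi\cap\Omega_{\pi'}|=Z/Q\quad(\pi\ne\pi'). \tag{4}$$

The **sites** are the pairs $(\sigma,j)$, where $\sigma$ is a label and $1\le j\le P$. Fix an order on the labels, and order the sites first by label and then by $j$.

The **customers** are the tuples $(I,J,j,\omega)$, where $I$ and $J$ are triples (possibly equal), $1\le j\le P$, and $\omega\in\Omega$. Such a customer ranks the sites in four classes, from best to worst:

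1. the sites $(\tau,j)$ with $\tau$ on $J$ and $\omega\in\Omega_{\tau|I\cap J}$;
2. the sites $(\sigma,j')$, for any $j'$, with $\sigma$ on $I$ and $\omega\in\Omega_{\sigma|I\cap J}$;
3. the sites $(\tau,j)$ with $\tau$ on $J$;
4. all remaining sites.

A site belongs to the first class for which it qualifies. Within a class the fixed order applies. There are $W=R^2PQZ$ customers, so $W/p=RQZ$.

Class 2 exposes a site to customers of all $P$ indices. Class 1 lets the sites with an agreeing label draw those customers away, one index at a time.

**Lemma 4** *If $H$ has a $k$-clique, some set $S$ of $p$ sites has $\ell(S)=W/p$. Otherwise $\ell(S)\ge PZ/2$ for every set $S$ of at most $bp$ sites.*

*Proof* Suppose that there is a clique. Take pairwise agreeing labels $\sigma_I$, and open the $RP$ sites $(\sigma_I,j)$. Consider a customer $(I,J,j,\omega)$, and let $\pi$ be the common restriction of $\sigma_I$ and $\sigma_J$ to $I\cap J$.

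If $\omega\in\Omega_\pi$, then $(\sigma_J,j)$ is its only open site in class 1. If not, classes 1 and 2 contain no open site, and $(\sigma_J,j)$ is the only open site in class 3. So the customer always chooses $(\sigma_J,j)$, and every open site has load $R|\Omega|=W/p$.

Now suppose that there is no clique. The claim is trivial for $S=\emptyset$. Otherwise let $\mathcal F$ be the family of labels used by $S$. The *leader* of $\sigma\in\mathcal F$ is the first open site with label $\sigma$.

*Case 1: some triple $I$ carries at least $M$ labels of $\mathcal F$.* Let $\sigma_1,\dots,\sigma_M$ be the first $M$ of them. By (4), the union of the sets $\Omega_{\sigma_r}$ has size at least
$$MZ-\binom M2\frac ZQ\ge\frac78MZ.$$
Consider the customers $(I,I,j,\omega)$ with $\omega$ in this union. There are at least $7MPZ/8$ of them.

An open site lies in class 1 for at most $Z$ of these customers. So at most $bRPZ\le MPZ/4$ of them have an open site in class 1. Each of the others chooses its first open site in class 2, which is the leader of one of $\sigma_1,\dots,\sigma_M$. One of these leaders has load at least $5PZ/8$.

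*Case 2: every triple carries fewer than $M$ labels of $\mathcal F$.* Then $|\mathcal F|\le K$, so $\mathcal F$ is not closed, by Lemma 3. There are thus triples $I,J$ and a label $\sigma\in\mathcal F$ on $I$ that agrees with no label of $\mathcal F$ on $J$. Put $\pi=\sigma|I\cap J$. We may take $\sigma$ to be the first label of $\mathcal F$ on $I$ with this restriction.

The labels of $\mathcal F$ on $I$ or $J$ have fewer than $2M$ restrictions $\pi'\ne\pi$ to $I\cap J$. By (4), at least $Z-2MZ/Q=Z/2$ points of $\Omega_\pi$ lie in none of the sets $\Omega_{\pi'}$.

For such a point $\omega$ and any $j$, the customer $(I,J,j,\omega)$ has no open site in class 1. Its open sites in class 2 are exactly those whose label is on $I$ and restricts to $\pi$. It therefore chooses the leader of $\sigma$, which has load at least $PZ/2$. □

*Proof of Theorem 1* Apply Lemma 1 to these rankings. There are at most $R|\mathbb F|^{3k}$ labels, and $Z$ is at most $8Q$ times this bound. The network is thus built in time $g(k)n_H^{O(1)}$ for a computable $g$.

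If $H$ has a $k$-clique, then $\mathrm{OPT}=W/p$. Otherwise, since $Z\ge Q\ge16bR$, every nonempty $S\subseteq V$ with $|S|\le\beta p$ satisfies
$$L(S)\ge PZ/2-bRP\ge PZ/4.$$
Using $Q<32bR$, $b\le2\beta$ and (3), we get
$$\frac{L(S)}{W/p}\ge\frac{P}{4RQ}>\frac{p}{256\beta R^3}\ge\alpha.$$

Run the supposed algorithm for its allotted time. It returns at most $\beta p$ facilities with load at most $\alpha W/p$ if and only if $H$ has a $k$-clique. Since $p$ depends only on $k$, this gives FPT = W[1]. □

## 4 An algorithm for problems $P_1$ and $P_2$ with additional facilities

A facility opened to relieve a busy one may become busy itself. We prevent this by first opening a small set from which no candidate location can draw much demand.

### 4.1 Undominated sets

The next lemma is due, in substance, to Jiang et al. (2020), who build on the stable lotteries of Cheng et al. (2020). Charikar et al. (2025) and Song et al. (2025) give better constants for the existence statement. We include the argument of Jiang et al. in a deterministic form that allows ties.

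**Lemma 5** *Given a nonempty $U\subseteq V$ and $0<\theta\le W$, one can find, in time polynomial in the input size and $W/\theta$, a nonempty $T\subseteq U$ with $|T|\le50W/\theta$ such that*
$$w(\{i:d(i,c)<d(i,T)\})\le\theta\qquad\text{for all }c\in U. \tag{5}$$

*Proof* We describe one round, for a set $X\subseteq V$ of positive weight and an integer $r\ge1$. Put $g(c,T)=w(\{i\in X:d(i,c)<d(i,T)\})$.

Let $y$ be a probability distribution on $U$. Draw $c$ and the $r$ members of $T$ independently from $y$. At most one of the $r+1$ draws is strictly closest to a given node, so $\mathbb E\,g(c,T)\le w(X)/(r+1)$. The method of conditional expectations finds a set $T$ with $\sum_c y_c\,g(c,T)\le w(X)/(r+1)$.

This is a separation procedure for the following system in the distribution $y$:
$$\sum_c y_c\,g(c,T)\ge w(X)/r\qquad(T\subseteq U,\ 1\le|T|\le r).$$
The ellipsoid method (Grötschel et al. 1988) therefore finds polynomially many sets $T$ whose inequalities are already infeasible. By linear programming duality, we can compute a distribution on these sets with $\mathbb E_T\,g(c,T)<w(X)/r$ for every $c\in U$.

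Let $m_i$ be a median of $d(i,T)$ under this distribution. Since $d(i,T)\ge m_i$ with probability at least $1/2$,
$$w(\{i\in X:d(i,c)<m_i\})\le2w(X)/r\qquad\text{for all }c\in U.$$
Since $d(i,T)\le m_i$ with probability at least $1/2$, some $T$ in the support makes $X'=\{i\in X:d(i,T)\le m_i\}$ weigh at least $w(X)/2$. Select this $T$ and remove $X'$ from $X$. For each $c$, the removed nodes strictly closer to $c$ than to $T$ weigh at most $2w(X)/r$.

Start with $X=V$, and use $r=\lceil12(3/4)^jW/\theta\rceil$ in round $j=0,1,\dots$. Stop when $w(X)\le\theta/2$, and return the union of the selected sets. In round $j$ we have $w(X)\le2^{-j}W$. The left side of (5) is therefore at most
$$\frac\theta2+\sum_{j\ge0}\frac\theta6\Bigl(\frac23\Bigr)^j=\theta.$$
There are at most $2+\log_2(W/\theta)\le2W/\theta$ rounds, so the union has at most $48W/\theta+2W/\theta$ members. □

### 4.2 The algorithm

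The algorithm receives a trial load $\lambda$ and a tolerance $0<\mu\le W$. It maintains a set $U$ of candidate locations, sets $T\subseteq S\subseteq U$, and residual weights $w'\le w$. Define
$$N(i)=\{c\in U:d(i,c)\le d(i,T)\},\qquad X(A)=\{i:N(i)\cap S\subseteq A\}\quad(A\subseteq S).$$
Each set $N(i)\cap S$ is nonempty. Call $A$ *overloaded* if $w'(X(A))>(\lambda+\mu)|A|$.

By the max-flow min-cut theorem, no set is overloaded exactly when each $w'_i$ can be distributed over $N(i)\cap S$ with all loads at most $\lambda+\mu$. The same test, applied to $S'\subseteq S$ and the nodes $X(S')$, decides whether $S'$ contains an overloaded set. An inclusion-minimal overloaded set can thus be found in polynomial time by deleting facilities one at a time.

**Algorithm 1**

*Step 1:* Set $U=V$.

*Step 2:* If $U$ is empty, report failure. Otherwise compute $T$ by Lemma 5 with $\theta=\mu$. Set $S=T$ and $w'=w$, and cancel all reservations.

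*Step 3:* If no subset of $S$ is overloaded, return $S$. Otherwise find a minimal overloaded set $A$.

*Step 4:* Look for $c\in U\setminus S$ with $w'(\{i\in X(A):c\in N(i)\})\ge\mu/p$. If there is one, reserve exactly $\mu/p$ of this demand for $c$, subtract it from $w'$, add $c$ to $S$, and go to Step 3.

*Step 5:* Otherwise delete $A$ from $U$ and go to Step 2.

Step 5 is executed at most $n$ times. Between two of its executions, at most $n$ facilities are added.

**Lemma 6** *Any returned set satisfies $|S|\le(p+50)W/\mu$ and $L_2(S)\le\lambda+3\mu$. If $\lambda\ge \mathrm{OPT}_2$, the algorithm does not fail.*

*Proof* Each addition in Step 4 reduces the residual demand by $\mu/p$. With Lemma 5, this gives the bound on $|S|$.

Combine the reservations with the distribution certified in Step 3. All the demand of node $i$ goes to $N(i)\cap S$, and each load is at most $\lambda+\mu+\mu/p$. If $d(i,S)=d(i,T)$, all members of $N(i)\cap S$ are closest facilities for $i$. If $d(i,S)<d(i,T)$, move all the demand of $i$ to a closest facility. By (5), these moves add at most $\mu$ to any load. Hence $L_2(S)\le\lambda+3\mu$.

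Let $S^*$ be optimal for $P_2$, and suppose that $\lambda\ge \mathrm{OPT}_2$. We show that $S^*\subseteq U$ throughout. Suppose that Step 5 is about to delete members of $S^*$ for the first time, and put $B=A\cap S^*\ne\emptyset$. By minimality, $A\setminus B$ is not overloaded. Hence $Y=X(A)\setminus X(A\setminus B)$ satisfies
$$w'(Y)>(\lambda+\mu)|B|.$$

For $i\in Y$, the set $N(i)$ meets $B$, so $d(i,S^*)\le d(i,T)$. Every member of $S^*$ closest to $i$ therefore lies in $N(i)$. Since $N(i)\cap S\subseteq A$, such a member lies in $B$ or in $S^*\setminus S$.

Scale an optimal distribution for $S^*$ down to the weights $w'$. It sends at most $\lambda|B|$ to $B$, so it sends more than $\mu$ from $Y$ to $S^*\setminus S$. Some $c\in S^*\setminus S$ receives more than $\mu/p$ from nodes $i\in Y$ with $c\in N(i)$. This $c$ qualifies in Step 4, a contradiction. □

*Proof of Theorem 2* Put $\mu=W/(4q)$, and run Algorithm 1 for $\lambda=\mu,2\mu,\dots,W$. The first success has $\lambda\le \mathrm{OPT}_2+\mu$. Lemma 6 gives the bounds on $|S|$ and $L_2(S)$, and (1) gives the bound on $L_1(S)$. □

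## 5 Problems $P_1$ and $P_2$ with exactly $p$ facilities

We prove the two parts of Theorem 3 in turn.

### 5.1 The lower bound

We use the following form of the maximum coverage theorem of Feige (1998); see Feige et al. (2004) for the version with sets of equal size. Fix $\eta>0$. Given an integer $p$ and a family of equal-sized subsets of a ground set, it is NP-hard to distinguish between these cases:

1. some $p$ of the sets partition the ground set;
2. any $p$ of the sets cover at most a fraction $1-1/e+\eta$ of it.

Make each set a site, and fix an order on the sites. Replace each element by $\lceil p/\eta\rceil$ customers. These customers rank the sets containing their element above all other sets, using the fixed order within both groups. Apply Lemma 1.

In the first case $\mathrm{OPT}=W/p$. In the second case, the first open site in the fixed order is the favorite of every uncovered customer. So every $S\subseteq V$ of size $p$ has
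$$L(S)\ge(1/e-\eta)W-p\ge(1/e-2\eta)W.$$
With $\eta=\varepsilon/3$, an algorithm of ratio $(1/e-\varepsilon)p$ distinguishes the cases for all large $p$. Instances with bounded $p$ can be decided by enumeration.

### 5.2 A matching algorithm

For $p\le200$, any placement has ratio $O(1)$. For $p>200$ we combine Lemma 5 with the greedy method for coverage (Nemhauser et al. 1978).

**Algorithm 2** Perform Steps 1 and 2 for every $T\subseteq V$ with $1\le|T|\le200$. Return the resulting set with the smallest value of $L_2$.

*Step 1:* Let $U$ consist of the nodes $c$ with $w(\{i:d(i,c)<d(i,T)\})\le W/4$. If $|U|<p$, discard $T$. Otherwise set $S=T$ and $w'=w$.

*Step 2:* While $|S|<p$, choose $c\in U\setminus S$ maximizing $\gamma(c)=w'(\{i:d(i,c)\le d(i,T)\})$. Add $c$ to $S$, reserve $\min\{\gamma(c),W/10\}$ of this demand for it, and subtract the reservation from $w'$.

Let $S^*$ be optimal for $P_2$, and put $\lambda=\mathrm{OPT}_2$. Apply Lemma 5 to the candidate set $S^*$ with $\theta=W/4$. This gives one of the enumerated sets $T$, and for it $T\subseteq S^*\subseteq U$. We analyze this iteration.

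Call a facility *full* if it has reserved $W/10$. At most ten facilities are full. An optimal distribution, scaled down to $w'$, sends the demand of node $i$ only to facilities $c$ with $d(i,c)\le d(i,T)$. If such a $c$ is in $S\setminus T$ and is not full, it has already exhausted $w'_i$. Thus at most $210\lambda$ of the residual demand is sent to members of $S$.

Whenever $w'(V)>210\lambda$, some $c\in S^*\setminus S$ therefore has $\gamma(c)\ge(w'(V)-210\lambda)/p$. This lower bound is less than $W/10$. So each addition multiplies the excess of $w'(V)$ over $210\lambda$ by at most $1-1/p$. At the end,
$$w'(V)\le210\lambda+(1-1/p)^{p-200}W\le210\lambda+\frac We+\frac{200W}{p}\le\frac We+410\lambda.$$

Send each residual demand to a closest member of $T$. Then move all the demand of each node with $d(i,S)<d(i,T)$ to a closest facility. All demand now goes to closest facilities.

A member of $T$ has load at most $W/e+410\lambda$. Any other facility has load at most $W/10+W/4<W/e$. By (1), the ratio is at most $p/e+410$ for $P_2$ and at most $p/e+411$ for $P_1$. This completes the proof of Theorem 3. □

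## 6 Conclusions

We determined how closely equitable loads can be approached on a general network. With $p$ facilities, and unless P = NP, the best polynomial-time guarantee is asymptotically only a factor $e$ better than that of an arbitrary placement. Additional facilities improve the guarantee in inverse proportion to their number, until a constant ratio is reached at order $p^2$. Unless FPT = W[1], no algorithm with running time $f(p)n^{O(1)}$ improves this order of growth.

Algorithm 2 is a polynomial of very high degree and serves only to locate the threshold. Our hard networks are dense and have unequal edge lengths, so the lower bounds do not address planar or road networks. It remains open whether Theorem 1 follows from P ≠ NP for polynomial algorithms, and whether the factor 2 for $P_1$ in Theorem 2 can be removed.
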